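# The Randomized Criss-Cross Method Takes $(\log n)^{\Theta(d^2)}$ Expected Pivots in the Worst Case for Fixed $d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $R(d,n)$ be the worst-case expected number of pivots of the least-index criss-cross method on a linear program with $n$ inequalities in $\mathbb R^d$, numbered uniformly at random. We determine $\log R(d,n)$ up to an absolute constant factor for all large $n$ and all $d\le 2^{(\log n)^{1/3}}$. For fixed $d$ we obtain $R(d,n)=(\log n)^{\Theta(d^2)}$, and for $d\ge\sqrt{\log n}$ in this range we obtain $R(d,n)=2^{\Theta(d\sqrt{\log n})}$. The upper bounds hold for all programs in all dimensions. The lower bounds use degenerate programs with repeated inequalities.

## 1 Introduction

How much of the bad behaviour of the least-index criss-cross method survives when the inequalities are numbered at random?

Let $C(d,n)$ be the largest number of pivots made by this method of Terlaky [13] and Wang [14] when the numbering is chosen by an adversary. The examples of Avis and Chvátal [3] and Roos [11] give lower bounds exponential in $d$. Fukuda and Kaluzny [6] proved that

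$$C(d,n)=\Theta(n^d)\qquad\text{for fixed }d. \tag{1}$$

Random numbering is the natural remedy. Fukuda and Namiki [8] showed that it makes Murty's least-index method fast on Murty's exponential example; see also [4] and the survey [9]. In the other direction, Friedmann, Hansen and Zwick [5] proved a lower bound of $2^{\tilde\Omega(n^{1/3})}$ for the simplex method with Bland's rule in random order, on programs of high dimension.

Define $R(d,n)$ as the maximum, over programs and starting bases, of the expected number of criss-cross pivots under a uniformly random numbering. Degeneracy and repeated inequalities are allowed. We know of no published upper bound on $R(d,n)$ of smaller order than (1) for general fixed $d$. With logarithms to base two, put

$$\lambda=\log n,\qquad 
\kappa=\begin{cases} d\log(2\lambda/d^2)&\text{if } d\le\sqrt\lambda,\\ \sqrt\lambda&\text{if } d>\sqrt\lambda.\end{cases}$$

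**Theorem 1 (Main Theorem)** *There are absolute constants $c_1,c_2>0$ such that for all sufficiently large $n$,*

$$R(d,n)\le 2^{c_2d\kappa}\quad\text{for }1\le d\le n,\qquad R(d,n)\ge 2^{c_1d\kappa}\quad\text{for }1\le d\le 2^{\lambda^{1/3}}.$$

In fixed dimension this gives $R(d,n)=(\log n)^{\Theta(d^2)}$. Fukuda and Kaluzny concluded from (1) that the criss-cross method has a worse worst case than the simplex method. Random numbering reverses the comparison, since a walk along the edges of a polygon may already need $\Omega(n)$ pivots.

The exponent is quadratic in $d$, whereas Seidel's randomized incremental algorithm [12] changes its vertex only $O(\log^d n)$ times in expectation. The reason is that a linear program can make the criss-cross method compare indices, remember the results, and use them to prolong the run. The upper bound comes from the limited amount of information that a basis can hold.

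The theorem also settles when the method is polynomial. For $d=d(n)\le n/2$, the function $R(d,n)$ is polynomially bounded in $n$ if and only if $d=O(\sqrt{\log n})$.

Section 2 recalls the method, and Section 3 proves the upper bound. Section 4 develops the tool for the lower bound, and Section 5 gives the construction.

## 2 Preliminaries

### 2.1 Linear Programming

We maximize a linear function $\varphi$ on $\mathbb R^d$ subject to $n$ inequalities $s_e\ge0$, where each slack $s_e$ is affine. A *basis* is a set $N$ of $d$ inequalities with linearly independent gradients. Its *vertex* is the point where their slacks vanish. For $e\in N$, let $r(N,e)$ be a direction along which $s_e$ increases and the other slacks of $N$ stay zero.

Let $V(N)$ be the set of inequalities violated at the vertex. Let $U(N,e)$ be the set of inequalities whose slack decreases along $r(N,e)$. We call these the *candidate sets*. There are at most $(d+1)n^d$ of them, and they do not depend on the numbering.

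### 2.2 The Least-Index Criss-Cross Method

We write $e<f$ if $e$ has the smaller index. An inequality $e$ is *infeasible* at $N$ if $e\in V(N)$, or if $e\in N$ and $\varphi$ increases along $r(N,e)$.

**Algorithm 1** Let $e$ be the smallest infeasible inequality at $N$.

- If $e\notin N$, its *partner* is the smallest $f\in N$ such that $s_e$ increases along $r(N,f)$.
- If $e\in N$, its partner is the smallest member of $U(N,e)$.

Stop if $e$ or its partner does not exist. Otherwise exchange the two and repeat.

Thus the entering inequality is always the smallest member of a candidate set. The next lemma is the standard finiteness argument [7, 9], in the form that we need.

**Lemma 1** *If two bases of a run contain the same inequalities above some threshold index, then no pivot between them involves an inequality above that threshold. In particular, no basis repeats.*

*Proof.* Otherwise the largest inequality $q$ involved in these pivots both enters and leaves. Work in the affine space where the basis members larger than $q$ are tight. When $q$ enters, we obtain one of the following:

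- a point $z$ with $s_q(z)<0$ that maximizes $\varphi$ subject to the inequalities smaller than $q$;
- a direction along which $\varphi$ increases, $s_q$ decreases, and no $s_f$ with $f<q$ decreases.

When $q$ leaves, we obtain one of the identities

$$\varphi=\varphi(z')+cs_q-\sum_{f<q}c_fs_f,\qquad s_e=-b+cs_q-\sum_{f<q}c_fs_f .$$

Here $b,c>0$, $c_f\ge0$, $e<q$, and $z'$ satisfies all inequalities smaller than $q$. Substituting the point or the direction into either identity gives a contradiction. ■

**Lemma 2** *We have $R(d,n)\le R(d,n+1)$ and $R(d,n)\le R(d+1,n+1)$. If an inequality has several copies, none of them in the starting basis, then only its smallest copy can enter.*

*Proof.* For the first claim, add an inequality $1\ge0$. Alternatively, add a variable that occurs only in its own nonnegativity constraint, and put that constraint in the starting basis. Neither addition takes part in a pivot. The second claim holds because copies belong to the same candidate sets. ■

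## 3 The Upper Bound

Let $n$ be large. We need an integer $m\ge4$ and a number $K=O(\kappa)$ with

$$\sum_{j\le d}\binom mj\le 2^K,\qquad Km\ge\lambda. \tag{2}$$

If $d>\sqrt\lambda$, take $m=K=\lceil\sqrt\lambda\rceil$. Otherwise take $m=\lceil\lambda/d\rceil$ and $K=d\log(\mathrm{e}m/d)$. Note that (2) implies $m\le2^K$ and $\lambda\le4^K$.

Generate the numbering by giving the inequalities independent exponential *priorities* of mean one and sorting them increasingly. Put $\Lambda=10d\ln n$. Let $\mathcal G$ be the event that

- every nonempty candidate set $A$ has a member of priority less than $\Lambda/|A|$, and
- at most $\Lambda$ priorities lie outside $[1/n,\ln n)$.

The first condition fails for a given $A$ with probability $\mathrm e^{-\Lambda}$. The second fails with probability at most $(2\mathrm e/\Lambda)^\Lambda$. Hence $\Pr(\mathcal G)\ge1-n^{-d}$.

On the logarithmic scale, divide $[1/n,\ln n)$ into $O(4^K\Lambda\lambda)$ equal intervals $[\alpha,\beta)$ with $\ln(\beta/\alpha)\le4^{-K}/(6\Lambda)$. These are the *cells* of depth zero. Repeated bisection on the same scale gives the cells of greater depth. A cell $I$ of depth $j$ has *weight* $w(I)=K+j$.

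**Definition 1 (Crowded Cells)** Given a basis $X$ and a cell $I=[\alpha,\beta)$, run the method from $X$ and cut the run off just before the first pivot involving a priority of at least $\beta$. Let $W(X,I)$ be the set of inequalities with priority in $I$ that occur in the bases of this run. The cell is *crowded for $X$* if $|W(X,I)|\ge m$.

**Lemma 3** *Fix a basis $X$ and disjoint cells $I_1,\dots,I_r$. The probability that $\mathcal G$ holds and all these cells are crowded for $X$ is at most $2^{-m\sum_i w(I_i)}$.*

*Proof.* Consider one cell $I=[\alpha,\beta)$ of depth $j$, and condition on all priorities below $\alpha$. This decides the event $\mathcal G_\alpha$ that every candidate set with no priority below $\alpha$ has size at most $\Lambda/\alpha$. Since $\mathcal G$ implies $\mathcal G_\alpha$, assume that $\mathcal G_\alpha$ holds.

To *expose* a remaining inequality is to reveal whether its priority lies in $I$, and if so to reveal that priority. The latter outcome is a *hit*. Exposures of distinct inequalities give hits independently, each with probability at most

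$$\beta-\alpha\le 2\alpha\cdot 2^{-j}4^{-K}/(6\Lambda).$$

We simulate the run of Definition 1, stopping as soon as there are $m$ hits. First expose the members of $X$. At a basis $N$, expose $V(N)$ if no infeasible inequality has priority below $\alpha$. If some $e\in N$ is selected, expose $U(N,e)$ unless it has a member of priority below $\alpha$. This information determines the run, and every member of $W(X,I)$ encountered is a hit.

A step that calls for exposure either ends the run or makes a pivot involving a priority in $I$. By Lemma 1, the bases at such steps have pairwise different sets of members in $I$. These sets have size at most $d$ and are drawn from fewer than $m$ hits. By (2), there are at most $2^K$ such steps.

We therefore make at most $d+2\cdot2^K\Lambda/\alpha\le3\cdot2^K\Lambda/\alpha$ exposures. The product of this bound and the hit probability is at most $2^{-w(I)}$. So $m$ hits occur with probability at most $2^{-mw(I)}$.

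Whether $I$ is crowded is decided by the priorities below $\beta$. Applying the conditional bound to the cells from left to right proves the lemma. ■

**Theorem 2** *For every program, with probability at least $1-2n^{-d}$, the method makes $2^{O(d\kappa)}$ pivots from every starting basis.*

*Proof.* We have $\sum_I2^{-2w(I)}=O(\Lambda\lambda)\le n^2$, where the sum runs over all cells. Apply Lemma 3 to every basis and every family of at most $d$ disjoint cells of total weight above $10dK$. Since $m\ge4$ and $Km\ge\lambda$, the resulting probabilities sum to at most

$$n^d\,2^{-5dKm}(1+n^2)^d\le n^{-d}.$$

So we may assume that $\mathcal G$ holds, and that any $d$ or fewer disjoint cells crowded for the same basis have total weight at most $10dK$.

Fix a run and a basis $X$ on it. Assign to each member of $X$ the largest cell that contains its priority and is not crowded for $X$. If its priority is outside $[1/n,\ln n)$, assign it the outer interval $[0,1/n)$ or $[\ln n,\infty)$ instead. Distinct assigned intervals are disjoint. The *profile* of $X$ lists them, together with the number of members of $X$ in each.

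We first count profiles. Every proper ancestor of an assigned cell is crowded. The minimal such ancestors are disjoint and number at most $d$, so there are at most $10dK$ proper ancestors in all. A profile is therefore specified by:

- at most $d$ of the $d\,2^{O(K)}$ outer intervals and cells of depth zero;
- a binary forest on them with at most $10dK+d$ nodes;
- a composition of $d$.

There are $2^{O(dK)}$ possibilities.

Now count the bases of the run with a given profile, choosing their members interval by interval from right to left. On reaching a cell $I$, the bases consistent with our choices agree above $I$. Let $X_0$ be the first of them. By Lemma 1, they all lie on the run that defines $W(X_0,I)$. Since $I$ is not crowded for $X_0$, each member in $I$ can be chosen in fewer than $m$ ways. An outer interval allows at most $(\mathrm e\Lambda/d)^d$ choices in total. Each profile thus belongs to at most $m^d(\mathrm e\Lambda/d)^{2d}=2^{O(dK)}$ bases. ■

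## 4 Programs with Brakes

Our tool is modelled on the deformed products of Amenta and Ziegler [2]. As in [6], the inequalities of the base polytope will receive the smallest indices.

**Definition 2 (Brakes)** Let $B$ be a polytope in variables $x$, and let $\varphi$ depend only on $x$. Add variables $y_j\ge0$, whose subscripts we call *slots*. The inequalities of $B$ and the inequalities $y_j\ge0$ are the *base inequalities*. A *brake* $e$ in slot $j$ is an inequality

$$y_j\ge g_e(x),$$

with $g_e$ affine. We require that at each point of $B$, at most one brake in each slot has $g_e\ge0$. A brake is *held* when it is in the basis.

A held brake forces $y_j=g_e(x)$, so $y_j\ge0$ then acts as the constraint $g_e(x)\ge0$. For a set $S$ of brakes, consider

$$P(S):\qquad\max\{\varphi(x):x\in B,\ g_e(x)\ge0\text{ for }e\in S\}.$$

**Lemma 4** *Suppose that all base inequalities are smaller than all brakes, that $S$ is the held set, and that $P(S)$ is feasible. After pivots among base inequalities, the method reaches an optimal solution $x$ of $P(S)$, with optimal dual multipliers $\mu_e\ge0$ for $e\in S$. If the set*

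$$\{e\notin S:g_e(x)>0\}\ \cup\ \{e\in S:\mu_e>0\}$$

*is nonempty, the next pivot exchanges its smallest member with a base inequality.*

*Proof.* As long as some base inequality is infeasible, the method selects one. A selected member of the basis has a base partner, because an improving direction changes $x$ and $B$ is bounded. A violated base inequality also has a base partner. Otherwise its slack would be negative wherever the held brakes are tight and the base members of the basis are satisfied, contradicting the feasibility of $P(S)$.

By finiteness we reach a basis with no infeasible base inequality. There

$$\varphi=\varphi^*+\sum_{e\in S}\mu_es_e-\sum_{f\text{ base}}c_fs_f,\qquad c_f\ge0 .$$

Comparing coefficients of each $y_j$ shows that $\mu_e\ge0$. Cancelling the $y_j$ turns this identity into a dual certificate for $P(S)$. A held brake is infeasible exactly when $\mu_e>0$.

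If slot $j$ has no held brake, then $y_j\ge0$ is in the basis, so a brake in that slot is violated exactly when $g_e(x)>0$. In an occupied slot, every other brake has $g_e(x)<0\le y_j$. Thus the displayed set is the set of infeasible inequalities.

An entering brake has $y_j\ge0$ as an eligible partner, so its partner is a base inequality. The same holds for a leaving brake because $B$ is bounded. ■

We use two consequences of duality. If $P(S)$ has an optimal solution with $g_e>0$, then $\mu_e=0$. If deleting $e$ from $S$ raises the optimum, then $\mu_e>0$.

## 5 The Construction

We first describe a procedure that learns enough about a random ordering to make many moves. We then force the criss-cross method to execute it. Making a pivot rule carry out a computation has precedents such as [1], and repeated constraints are used to bias a random order in [5].

### 5.1 A Procedure on Keys

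Consider linearly ordered objects called *keys*. A player holds a set of keys and *offers* some others. A *move* releases the smallest held key $e$ and acquires every offered key smaller than $e$.

The idea of the procedure is that a short list of keys in known order supports many moves. These moves are spent on finding another such list just below the first.

The parameters are integers $k,a,L,h,Y\ge2$. Put $m=k(2a+1)+2$, and assume

$$2Y(2m+1)\le a^k,\qquad h,L\le a^k. \tag{3}$$

**Batches.** In the *counter tree*, the root has children numbered $1,\dots,2a+1$, and so does every even-numbered node of depth less than $k$. Other nodes have no children.

A *batch* is a decreasing list of $m$ keys. It consists of a *root key*, one key for each pair (depth, number) in lexicographic order, and a *spare key*. Each nonroot node uses the key of its depth and number. Let $\Pi(w)$ be the set of keys on the path from the root to $w$.

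**Calls.** The procedure is a recursion with levels $1,\dots,h$. A call of level less than $h$ consists of $L$ *rounds* followed by a *closing position*. A call of level $h$ consists only of its closing position.

A round begins with a known batch and does the following.

1. It visits the nonroot nodes of the counter tree in postorder.
2. It makes one call of the next level.
3. It visits the root.

During step 2 it holds its root key and one further key, its *link*. These two keys form its *frame*.

At a node $w$, the player holds $\Pi(w)$ and the frames of all enclosing calls. At a closing position it holds only those frames, and its move releases the most recent link. Except in the queries below, it offers exactly the additional keys needed at the next position.

The procedure starts at an *opening position*, holding only a special key $r_0$. Its first batch consists of $m$ fixed keys. It ends at the closing position of level one.

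**Queries.** There is one more special key $\bot$, which will be the smallest. Each of the first $2Y(2m+1)$ even-numbered nodes $w$ of depth $k$ carries a query $(u,v)$. Four positions are inserted immediately before $w$:

| Position | Held, besides $\Pi(w)$ and the frames | Offered |
|---|---|---|
| Q1 | $u$ | $v,\bot$ |
| Q2 | $v,\bot$ | none |
| Q3 | $v$ | none |
| Q4 | $\bot$ | none |

If $v<u$, the player passes through Q1, Q2, Q3 and then $w$. Otherwise it passes through Q1, Q4 and then $w$. It thereby learns whether $v<u$.

**Searches.** A *pool* consists of $Y$ numbered pairs of keys, each with a left and a right member. A *search* of a pool, with reference key $p$, treats the pairs in turn and maintains a key $b$, initially undefined.

From the current pair it takes the member $v$ on the side opposite to $b$, and asks $(p,v)$ and $(b,v)$. If $b$ is undefined, it takes the left member and asks $(p,v)$ twice. It replaces $b$ by $v$ when $v<p$ and either $b$ is undefined or $b<v$. The result is the final $b$.

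A call has *type* $(i,g')$ if it has level $i$ and was made in round $g'$ of its parent. The top call has type $(1,0)$. For each type and each $g\le L+1$, we provide $m$ pools for batch $g$. For each type and each $g\le L$, we also provide one link pool for every *label*. A label is a possible choice of the root key of batch $g$ together with all of batch $g+1$. All pools are disjoint.

Round $g$ of a call of level $i$ performs $2m+1$ searches, which find in order:

- batch $g+1$ of this call;
- a link, from the pool labelled by the current root key and the batch just found;
- batch $1$ of the subcall, which has type $(i+1,g)$.

The first reference key is the current spare key. Each later reference key is the result of the preceding search.

Put $\delta=1/(8hLm)$.

**Definition 3 (Good Orderings)** An ordering of the keys is *good* if the following hold.

- From smallest to largest come $\bot$, the pool keys, the fixed keys, and $r_0$. The fixed keys form a batch.
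- The pool keys can be given values in $[0,1]$, increasing with the order, so that every pool has a whole pair in each interval $[j\delta,(j+1)\delta)$ with $0\le j<1/\delta$.

**Lemma 5** *Under a good ordering, the procedure is a valid sequence of at least $L^{h-1}$ moves.*

*Proof.* Give the first spare key the value $1$. If a reference key has value at least $2\delta$, the search returns a smaller key and loses at most $2\delta$ in value. A chain of successive reference keys involves at most $hL(2m+1)$ searches. All values therefore stay at least $1/4$, and every search succeeds.

Keys decrease along paths of the tree and from a node to its next sibling. Everything found in a round is smaller than its batch, and everything found for or by a subcall is smaller than its link. Hence the key to be released is always the smallest one held. Every offered key, except possibly $v$ at Q1, is smaller still. Finally, there are $L^{h-1}$ calls of level $h$. ■

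### 5.2 Configurations and Guards

The *local state* of the procedure records its level, the link of its parent, its position in the call, and its working data. The working data are the current batch, the results found so far in the round, the key $b$, and the answers for the current pair.

At the root position we retain only the root key and the next batch. Both can be read from the label of the link just released, so no other data need be kept during a subcall. By (3), the numbers of keys and of local states are $2^{O(mk\log a)}$.

Create a *name* for each pair consisting of a local state and a parity of the number of moves made. A *configuration* consists of the held keys, the offered keys, the *new name* describing the present step, and the *old name* describing the previous step. It *contains* all these keys and names. The opening configuration has no old name. Let $\Sigma$ be the set of configurations arising under good orderings.

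**Times.** Number the positions of a call $1,\dots,T$, counting all four positions of each query and counting each subcall as one position. The closing position has number $T$, also at level $h$, and the opening position has number $0$.

For a configuration of level $i$, let $t_l$ be the position of the active call of level $l$ when $l\le i$, and let $t_l=T$ when $l>i$. Put $t_0=0$. The vector $(t_1,\dots,t_h)$ increases lexicographically with every move.

**Slots.** We colour the pools and give each colour two slots, one for left members and one for right members.

- A root pool has colour (level, parity of batch number).
- All link pools of a level share one further colour.
- Any other pool has colour (parity of level, parity of batch number, depth, parity of node number), with spare keys counted as depth $k+1$ and number $1$.

Slots of the first two kinds are *private* to their level. The fixed keys use the corresponding left slots. The keys $r_0$ and $\bot$ have their own slots, and names use two slots according to parity.

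There are at most $6h+16k+20$ slots. No configuration contains two objects in one slot. Indeed, consecutive siblings differ in parity, and batches present together differ in level parity or batch parity, apart from keys in private slots. Consecutively searched pools have different colours, and $b$ and $v$ lie on opposite sides.

**Coordinates.** Number the objects of each slot by positive integers, with $0$ meaning empty. Give each slot a *selector* ranging over the polygon with vertices $(j,j^2)$, $0\le j\le J$, where $J\ge2$ bounds these numbers. If $e$ has number $j$, define

$$D_e(u_1,u_2)=u_2-2ju_1+j^2$$

on the selector of its slot. This function is nonnegative on the polygon, vanishes only at the vertex of $e$, and is at least $1$ at the other vertices. Give each slot also a *flag* in $[0,1]$.

The vector $x$ consists of $t_1,\dots,t_h\in[0,T]$, the selectors and the flags. A configuration $\sigma$ determines a point $\xi_\sigma$, whose selectors indicate the objects that $\sigma$ contains. The flags of the offered keys and of the new name are $1$, and all other flags are $0$. *Block $l$* consists of $t_l$ and the coordinates of the private slots of level $l$.

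**Definition 4 (Guards)** Let $A$ consist of keys and at most one name. Among the configurations of $\Sigma$ containing $A$, call those with lexicographically largest $(t_{l-1},t_l)$ *extremal*. We call $A$ a *guard for $\sigma$ at level $l$* if $\sigma$ is extremal and no extremal configuration offers a key of $A$. The guard *fixes* the coordinates on which all extremal configurations agree.

**Lemma 6** *Let $\sigma$ have level $i$ and be neither the first nor the last configuration of the procedure. Let $e$ be the key it releases and $\nu$ its old name. Let $Z'$ be its held set without the frames of levels at most $i-2$.*

1. *For $l<i$, the link of level $l$ is a guard at level $l$ and fixes block $l$.*
2. *$Z'$ is a guard at level $i$.*
3. *$Z'-e+\nu$ is a guard at level $i$ and fixes all coordinates outside blocks $1,\dots,i-2$. If $\sigma$ is a closing position, this set is also a guard at level $i-1$.*

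*For the opening configuration, $\{r_0\}$ is a guard at level one and fixes every coordinate.*

*Proof.* The last statement holds because only one configuration contains $r_0$.

(1) A link determines the type of its call and its round. It occurs only in that round, and last during the subcall. Throughout the subcall it is held, and its label determines the rest of block $l$.

(2) At a closing position, the claim follows from (1) and $t_i=T$. Otherwise $Z'$ contains the current root key. This key occurs only in the current round of a call of the current type, and at positions with smaller $(t_{i-1},t_i)$ where it is queried or offered.

It therefore suffices to compare $\sigma$ with a configuration $\tau$ in the same round and type, possibly arising under another ordering. If their positions coincide, the offers of $\tau$ differ from $Z'$ in pool or pair number, or are $\bot$ at Q1. Suppose that $\tau$ is later, and let $w$ be the node at which $\sigma$ or its query takes place.

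If $\tau$ is also at $w$ or in its query, then $\sigma$ is a query position. Under any ordering, $u$ comes from a different search or an earlier pair than $v$, or is the spare key. The table now shows that $\tau$ misses a key held by $\sigma$.

Otherwise let $w'$ be the highest node on the path to $w$ that is not on the path of $\tau$. We regard the path of a subcall as the root alone. There are three possibilities:

- The path of $\tau$ passes through a later sibling of $w'$.
- $\tau$ is at the parent of $w'$, and offers at most a childless sibling of that parent or keys of the next batch.
- $\tau$ is in the subcall.

In each case $\tau$ does not contain the key of $w'$.

(3) A configuration with new name $\nu$ has the same pair $(t_{i-1},t_i)$ as the predecessor of $\sigma$. This pair is smaller than that of $\sigma$.

Consider instead a configuration with old name $\nu$. A local state determines the next one, with two exceptions. On return from a subcall, the parent link of the resumed call is undetermined, but that link belongs to $Z'-e$. After Q1, the next position may be Q2 or Q4. If $\sigma$ is Q2, the key $v\in Z'-e$ excludes Q4. If $\sigma$ is Q4, then Q2 is earlier.

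So all extremal configurations have the same two names as $\sigma$. These determine the offers and all coordinates outside blocks $1,\dots,i-2$.

If $\sigma$ is a closing position, a configuration containing $\nu$ either lies in a call with the same parent link or immediately precedes such a call. This gives the claim at level $i-1$. ■

### 5.3 The Linear Program

Assume that there are at most $d$ slots. Put

$$\omega=T+1,\qquad M=4\omega^2,\qquad \varepsilon=\frac1{2Md},\qquad \varphi=\sum_{l=1}^h(2\omega)^{-l}t_l .$$

The value $\varphi(\xi_\sigma)$ increases with every move. Make each key $e$ and each name $\nu$ a brake, with

$$g_e=\varepsilon f-D_e,\qquad g_\nu=\zeta f+\zeta^2-D_\nu .$$

Here $f$ is the flag of the relevant slot, and $0<\zeta\le\varepsilon$ will be chosen last. Distinct objects in one slot satisfy $D_e+D_{e'}\ge1$, so the requirement in Definition 2 is met.

For a guard $A$, let $G_A$ be the sum of $g_e$ over its keys, minus $D_\nu$ if it has a name $\nu$. Choose $\eta>0$ so that $\eta$ times the range of any coordinate is at most $1/2$.

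The polytope $B$ is defined by the coordinate ranges above and by the inequalities

$$\omega\bigl(t_{l-1}-t_{l-1}(\sigma)\bigr)+\bigl(t_l-t_l(\sigma)\bigr)+MG_A(x)\pm\eta\bigl(x_j-(\xi_\sigma)_j\bigr)\le0. \tag{4}$$

We impose (4) for each guard $A$ listed in Lemma 6, at its level $l$, and each coordinate $j$ that it fixes. These inequalities depend only on $A$ and $l$. Each listed guard is determined by one link or by two names, so there are $2^{O(mk\log a)}$ inequalities. The polytope $B$ does not depend on $\zeta$.

**Lemma 7** *Every point $\xi_\tau$, $\tau\in\Sigma$, lies in $B$. Let $\sigma,e,\nu$ be as in Lemma 6, let $Z$ be the held set of $\sigma$, and suppose that $x\in B$ satisfies $g_{e'}(x)\ge0$ for all $e'\in Z-e$.*

1. *If $g_e(x)\ge0$, then $\varphi(x)\le\varphi(\xi_\sigma)$.*
2. *If $D_\nu(x)=0$ and $\varphi(x)\ge\varphi(\xi_\sigma)$, then $x=\xi_\sigma$.*

*Proof.* Evaluate (4) at $\xi_\tau$. If $\tau$ does not contain $A$, then $G_A\le-1/2$, and $MG_A\le-2\omega^2$ outweighs the other terms. If $\tau$ contains $A$ but is not extremal, the time terms sum to at most $-1$, and the other two terms are at most $1/2$ each. If $\tau$ is extremal, every term vanishes.

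In either case (1) or (2), Lemma 6 supplies a guard with $G_A(x)\ge0$ at every level $l\le i$. Put $\Delta_l=t_l-t_l(\sigma)$. Then $\omega\Delta_{l-1}+\Delta_l\le0$ for $l\le i$, and $\Delta_l\le0$ for $l>i$. Moreover,

$$\varphi(x)-\varphi(\xi_\sigma)=\sum_{l\le i}\beta_l(\omega\Delta_{l-1}+\Delta_l)+\sum_{l>i}(2\omega)^{-l}\Delta_l,$$

where $\beta_i=(2\omega)^{-i}$ and $\beta_l=(2\omega)^{-l}-\omega\beta_{l+1}>0$. This proves (1).

In case (2), every summand must vanish. Inequalities (4) then force agreement with $\xi_\sigma$ on all fixed coordinates. By parts (1) and (3) of Lemma 6, these are all the coordinates. ■

The same argument shows that the opening point is the unique optimum of $P(\{r_0\})$.

**Theorem 3** *Let $\zeta$ be sufficiently small. Suppose that base inequalities are smaller than names, names are smaller than keys, and the keys are in a good order. From any basis whose only brake is $r_0$, the method performs every move of the procedure.*

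*Proof.* Suppose that the held brakes are $Z+\nu$, in the notation of Lemma 7. Let $\nu'$ be the new name of $\sigma$, and let $\sigma'$ be the next configuration.

Consider the polytope

$$\{x\in B:\ g_{e'}(x)\ge0\text{ for }e'\in Z-e,\ \ \varphi(x)\ge\varphi(\xi_\sigma)\}.$$

By Lemma 7, $\xi_\sigma$ is the unique minimizer of $D_\nu$ on it. Hence $\|x-\xi_\sigma\|\le\Gamma D_\nu(x)$ there, for some $\Gamma$ independent of $\zeta$. The flag of $\nu$ is zero at $\xi_\sigma$, so $g_\nu(x)\ge0$ implies

$$\|x-\xi_\sigma\|\le\Gamma\bigl(\zeta\|x-\xi_\sigma\|+\zeta^2\bigr),\qquad\text{and thus}\qquad \|x-\xi_\sigma\|\le2\Gamma\zeta^2. \tag{5}$$

Let $S$ be any set of brakes contained in $\sigma$ with $Z-e+\nu\subseteq S$. The point $\xi_\sigma$ is feasible for $P(S)$, so (5) holds at every optimum. For small $\zeta$, we therefore have $g>0$ at every optimum for $\nu'$ and for the offered keys, and $g<0$ for all brakes not contained in $\sigma$. Since $\Sigma$ is finite, one $\zeta$ serves for all $\sigma$.

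While $e$ is held, $\xi_\sigma$ is optimal by Lemma 7. As $g_\nu(\xi_\sigma)>0$, we have $\mu_\nu=0$. A short step from $\xi_\sigma$ towards $\xi_{\sigma'}$ increases $\varphi$ and respects every held brake except $e$, so $\mu_e>0$. The other members of $Z$ are larger than $e$. By Lemma 4, the method acquires $\nu'$ and precisely the offered keys smaller than $e$, and then releases $e$.

It now holds $\nu$, $\nu'$ and the held keys of $\sigma'$. Estimate (5) still applies, so no name is violated and $\mu_{\nu'}=0$. Deleting $\nu$ would make $\xi_{\sigma'}$ feasible and, for small $\zeta$, would raise the optimum. Hence $\mu_\nu>0$. Names are smaller than keys, so $\nu$ is released next. This restores our assumption at $\sigma'$.

The opening move is handled in the same way, using the uniqueness of its optimum. There is no old name to release. ■

### 5.4 The Random Numbering

We need a starting basis that does not depend on the numbering. Add a *starting inequality* $z\ge-1$ for every variable $z$ other than the $y$-variable in the slot of $r_0$. Together with $r_0$, these form the starting basis.

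Suppose that the starting inequalities are larger than all base inequalities and smaller than $r_0$. While one of them is in the basis, some base inequality is violated, since $B$ lies in the nonnegative orthant. As in the first paragraph of the proof of Lemma 4, the entering inequality is then a base inequality, and the leaving one is a base or starting inequality. So all starting inequalities leave while $r_0$ stays. They never return, because they are implied by the base inequalities and every improving direction has a base partner.

**Theorem 4** *There is an absolute constant $d_0$ such that $R(d,n)\ge2^{\Omega(d\kappa)}$ for all large $n$ and $d_0\le d\le2^{\lambda^{1/3}}$.*

*Proof.* Let $\gamma\le1/100$ be a small absolute constant, and put $d_0=20/\gamma$. Set

$$k=\lfloor\gamma\min(d,\sqrt\lambda)\rfloor,\quad a=\lfloor\sqrt{\gamma\lambda}/k\rfloor,\quad h=\lfloor d/100\rfloor,\quad L=\lfloor a^{k/4}\rfloor,\quad Y=\lceil3\delta^{-2}\ln n\rceil .$$

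Then $k\ge20$, $a\ge10$, $m\le3\sqrt{\gamma\lambda}$ and $k\log a=\Omega(\kappa)$. The number of variables is at most $h+4(6h+16k+20)\le d$.

For (3), it suffices that $d^2\lambda^{5/2}=o(a^{k/2})$. If $d\le\sqrt\lambda$, this follows from

$$a^{k/2}\ge\left(\frac{\sqrt{\gamma\lambda}}{2k}\right)^{k/2}\ge\left(\frac{\sqrt{\gamma\lambda}}{40}\right)^{10}.$$

If $d>\sqrt\lambda$, it follows from $a^{k/2}=2^{\Omega(\sqrt\lambda)}$ and $\log d\le\lambda^{1/3}$.

Since $mk\log a\le3\gamma\lambda$, the number $N_0$ of inequalities constructed so far is $2^{O(\gamma\lambda)}$. We now repeat them as follows.

- Each member of the starting basis has one copy.
- The $j$th key of the fixed batch has $d(20m)^j$ copies.
- The pool keys, $\bot$, the names and the base inequalities form four further classes, in this order. Each member of a class has $20N_0^2$ times the largest multiplicity used before that class.

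The total number of inequalities is still $2^{O(\gamma\lambda)}$, with an absolute implied constant. Choose $\gamma$ so that it is at most $n/2$.

By Lemma 2, only the smallest copy of each inequality matters. If two inequalities have $A$ and $A'$ copies, the first is smaller with probability $A/(A+A')$. A union bound shows that, with probability at least $3/4$, the classes and the fixed batch have the required order and are smaller than the whole starting basis.

With exponential priorities, the smallest priorities of the pool keys are independent and identically distributed. Take their quantiles as the values in Definition 3. The probability that some pool has no pair in some interval is at most $n^2\exp(-\delta^2Y)\le1/n$.

Independently of these events, $r_0$ is the largest member of the starting basis with probability at least $1/d$. Hence Theorem 3 and Lemma 5 apply with probability at least $1/(2d)$. After padding by Lemma 2,

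$$R(d,n)\ge\frac{L^{h-1}}{2d}=2^{\Omega(d\kappa)}. \qquad ■$$

**Corollary 1 (Main Theorem)** *For large $n$, we have $\log R(d,n)=O(d\kappa)$ for $1\le d\le n$, and $\log R(d,n)=\Theta(d\kappa)$ for $1\le d\le2^{\lambda^{1/3}}$.*

*Proof.* No run has more than $n^d$ pivots, so Theorem 2 gives the upper b"ound. Theorem 4 gives the lower bound for $d\ge d_0$.

For $d<d_0$ we have $d\kappa=O(\log\lambda)$. Maximize $z$ subject to $z\ge0$ and $z\le j$ for $1\le j<n$, starting at $z=0$. The method pivots once for each successive minimum among the upper bounds, so it makes $\Omega(\log n)$ pivots in expectation. Lemma 2 transfers this bound to dimension $d$. ■

**Corollary 2** *For $d=d(n)\le n/2$, we have $R(d,n)=n^{O(1)}$ if and only if $d=O(\sqrt{\log n})$.*

*Proof.* If $d=O(\sqrt\lambda)$, then $d\kappa=O(\lambda)$. Otherwise, pass to a subsequence on which $d/\sqrt\lambda\to\infty$. Apply Theorem 4 with $\lfloor n/2\rfloor$ inequalities in dimension $\min(d,\lfloor\lambda\rfloor)$, and pad by Lemma 2. ■

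## 6 Conclusion

In fixed dimension, random numbering reduces the worst case of the least-index criss-cross method from $\Theta(n^d)$ pivots to $(\log n)^{\Theta(d^2)}$ expected pivots. For $d\le n/2$, it yields a polynomial method exactly up to dimension $O(\sqrt{\log n})$.

The construction stores its data in inequalities that are tight but have multiplier zero, so it relies on degeneracy. We leave open whether the exponent is still quadratic for programs in general position, and whether the upper bound stays tight when $d$ is a fixed power of $n$.
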